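# The Cost of Good Selection from Batch Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel ranking and selection procedures often estimate variances in a first stage and afterwards work only with batch means. We determine the worst-case cost of this design for $k$ independent normal systems with unknown, unequal variances $\sigma_i^2$. The goal is to select a system within $\delta$ of the best with probability $1-\alpha$, for a fixed $\alpha\le1/4$. Suppose the first stage has size $n_1$ and each system then reports at most $r$ batch means. The smallest worst-case ratio of expected sample size to $k+\sum_i\sigma_i^2/\delta^2$ is of order $n_1k^{1/\kappa_r}$, where $\kappa_r$ is explicit and grows factorially in $r$. The constants depend only on $\alpha$. The lower bound allows asynchronous sampling, and a procedure with $r$ synchronized rounds attains it. For comparison, the ratio for the Good Selection Procedure of Ni et al. (2015), with its parameters fixed, is of order $k^{2/(n_1-1)}$. With one mean per system per round, $(1+o(1))\log\log k/\log\log\log k$ rounds are necessary and sufficient for a bounded ratio. With several means per round, $\log^*k$ rounds and $O(k)$ means in total suffice. Both statements follow from matching bounds for arbitrary finite reporting schedules.

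## 1 Introduction

A ranking and selection (R&S) procedure uses simulation to solve
$$\max_{i\in\{1,\dots,k\}}\ \mu_i=E[X_i],$$
where $X_i$ is the output of one replication of system $i$. Given a tolerance $\delta>0$ and an error rate $\alpha$, the procedure has a *probability of good selection* (PGS) guarantee if its choice $K$ satisfies
$$P\big[\mu_K\ge\max_i\mu_i-\delta\big]\ge1-\alpha \tag{1}$$
for every configuration of means and variances. We call such a procedure *valid*. We consider independent normal outputs and write
$$H=\sum_{i=1}^k\sigma_i^2/\delta^2 .$$

Ni et al. (2015) designed their Good Selection Procedure (GSP) for about a million systems and a thousand cores. To keep the load on the master core low, workers simulate in batches and report only batch means. Variances are estimated once, from $n_1$ initial replications, following Stein (1945), Dudewicz and Dalal (1975), Rinott (1978) and Nelson et al. (2001). Ni et al. find that their screening constant grows like $k^{1/(n_1-1)}$, and on this basis expect nearly linear cost in $k$. Their MapReduce experiments also show that synchronized rounds are expensive. We ask how close to linear the cost can be for *any* procedure that uses batch means and few rounds.

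Linear cost is attainable without these restrictions. For bounded outputs, median elimination attains it (Even-Dar et al. 2006), and no smaller order is possible (Mannor and Tsitsiklis 2004). For known unequal variances, the optimal order is $H$ (Zhou and Tian 2022). For unknown variances, knockout tournaments have linear cost when the variances are uniformly bounded, using about $\log_2k$ rounds of sequential matches (Zhong and Hong 2022, Huang et al. 2026). Jourdan et al. (2023) study unknown variances as $\alpha\to0$.

Two lines of work are closest to ours. Agarwal et al. (2017) showed that $\Theta(\log^*k)$ rounds are necessary and sufficient to find the best of $k$ coins with a known gap at linear cost, and Jin et al. (2019) gave procedures with as few rounds for good selection. Here $\log^*k$ is the number of times the logarithm must be applied to $k$ to reach a value at most 1. In both papers a bound on the noise is known. Jacobovic and Zuk (2017) allow unknown variances and find the large-$k$ cost of the Dudewicz–Dalal and Rinott procedures, but do not bound the cost of all procedures.

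**Theoretical contributions.** We allow any limits on how often a system is visited and how many batch means each visit returns. For every finite set of limits, a scalar recursion gives the best possible coefficient of $H$ in the expected sample size, up to factors depending only on $\alpha$ (Theorems 1 and 2).

With one mean per visit, the optimal exponents of $k$ in this coefficient for one and two visits are
$$\frac{2}{n_1+2}\qquad\text{and}\qquad\frac{4}{(n_1+3)(n_1+4)},$$
and later exponents decrease factorially (Corollary 1). The exponent for GSP is $2/(n_1-1)$ for every fixed number of rounds (Proposition 1). The factorial improvement requires concentrating effort on a few systems. If each system's expected sample size must be bounded in proportion to its own variance, as in GSP, the best exponent with $r$ visits is $2/(n_1-1+r)$ (Theorem 3).

**Implications for design.** When variances are unknown, merging the batch means that a system produces within a round has a cost. Linear sample size then needs about $\log\log k/\log\log\log k$ rounds. If the master also uses the spread among those means, it needs only $\log^*k$ rounds and $O(k)$ means (Corollary 2). These results concern worst-case growth rates. Our constants are large, and we make no claim about performance at practical values of $k$.

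Section 2 describes the class of procedures. Section 3 gives the lower bound and a matching procedure, and §4 evaluates them for particular schedules. Complete proofs are in the appendices.

## 2 Design Constraints for Parallel R&S Procedures

Throughout, $k\ge2$, $n_1\ge2$, $\nu=n_1-1$ and $0<\alpha\le1/4$. Logarithms are natural unless a base is shown.

### 2.1 Batches and Visits

**Assumption 1** (*Normal output*). All replications are independent. Those of system $i$ are $N(\mu_i,\sigma_i^2)$, with $\mu_i\in\mathbb R$ and $\sigma_i^2>0$ unknown.

A *schedule* is a vector $\mathbf q=(q_1,\dots,q_r)$ with $r\ge1$ and $q_j\in\{1,2,\dots,\infty\}$.

**Assumption 2** (*Batched reports*). The procedure first observes $n_1$ individual replications of each system. It then visits systems in any order, at most $r$ times each. On its $j$th visit to a system, it specifies finitely many batch sizes, at most $q_j$ of them, and observes the means of fresh batches of those sizes. Every decision may depend on all earlier observations and on independent randomization.

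We call this a *$\mathbf q$-procedure*. It is a *single-mean procedure* if every $q_j=1$. It is *synchronous* if its visits are made in $r$ rounds, with each round planned before any of its results are seen. When $q_j=\infty$, a visit can reveal every replication.

Assumption 2 covers asynchronous parallel execution, because a procedure may ignore a result until the time at which it would have arrived. It treats run times as uninformative, as they are when all replications take equally long.

Rinott's procedure and the screen-and-select procedure of Nelson et al. (2001) are single-mean procedures with $r=1$. GSP with $\bar r$ screening iterations is a single-mean procedure with $r=\bar r+1$. Its last stage may be divided among workers, but only the merged mean is used.

### 2.2 Measuring Cost

Let $N_i$ be the number of replications of system $i$, including the first stage, and let $N=\sum_iN_i$. The *overhead* of a procedure is
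$$\sup_{\mu,\sigma}\ \frac{E[N]}{k+H}.$$
Bounded overhead means linear cost, uniformly over configurations. The following benchmark reflects the polynomial growth of Rinott's constant; compare Jacobovic and Zuk (2017).

**Proposition 1.** *Fix all parameters of GSP. Under Assumption 1, its overhead is of order $k^{2/\nu}$ as $k\to\infty$.*

### 2.3 Why Batch Means Can Mislead

The following heuristic explains the form of the results. Suppose the best system has variance $v$ and has received $xv/\delta^2$ replications, reported in $j$ batches. An inferior system with variance $xv$ can then reach the same sample mean by chance. To look like the best system, it must also hide its variance. Only $\nu+j$ degrees of freedom are available to expose that variance, so it succeeds with probability of order $x^{-(\nu+j)/2}$.

A fraction $1/x$ of the systems can have variance $xv$ without changing the order of $H$. Thus a fraction $x^{-1-(\nu+j)/2}$ of all systems can look like the best, and the next round's budget must be divided among them. Repeating this calculation leads to the recursion below.

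## 3 The Cost of Good Selection

### 3.1 The Setup

For $j=1,\dots,r$, let
$$m_j=q_1+\dots+q_j,\qquad a_j=1+\frac{\nu+m_j}{2}.$$
Note that $a_j\ge(j+3)/2\ge2$. Put $\psi_a(x)=(1+x/a)^a$ and $\psi_\infty(x)=e^x$. For $\ell>0$, define
$$F_0(\ell)=1,\qquad F_j(\ell)=\psi_{a_j}\big(\ell F_{j-1}(\ell)\big), \tag{2}$$
and set
$$\ell^*=\min\{\ell\ge2:F_r(\ell)\ge k\}. \tag{3}$$
Informally, $F_j(\ell)$ is the factor by which $j$ rounds can reduce the field on a budget of order $\ell H$. We write $F_j$ when $\ell$ is understood.

### 3.2 A Lower Bound for Every Schedule

**Theorem 1.** *There is a universal constant $c>0$ with the following property. Under Assumptions 1 and 2, for every valid $\mathbf q$-procedure and every $v\ge4n_1$, some configuration with all $\sigma_i^2\ge v\delta^2$ satisfies*
$$E[N]\ge c\,\ell^*H .$$
*The configuration can be chosen with all means zero. It can also be chosen with one mean in $(\delta,2\delta)$ and all others zero.*

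The proof uses validity only at configurations of the second kind. The bound therefore also holds for procedures that guarantee correct selection only when the best system leads by at least $\delta$.

*Sketch of Proof.* We draw the variances of the inferior systems from a mixture with mean at most $3v\delta^2$. The mixture contains a range of scales for each number of visits. Until the best system receives an unusually large visit, its first $j$ visits can give it a likelihood ratio of order at most $F_j$, apart from an event of small probability. A procedure that never makes a large visit therefore needs $F_r$ to be at least of order $k$. A procedure that makes large visits to the best system must also make them to many inferior systems. The full proof is in §A.1.

### 3.3 A Matching Procedure under Unknown Variances

Let every $q_j$ be finite, and choose $\ell\ge\ell^*$. The procedure uses four constants that depend only on $\alpha$:
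$$\theta=\frac{\alpha^2}{100},\qquad A=\frac4\theta\log\frac{10}\alpha,\qquad G=\frac{20}{\alpha\theta},\qquad D=24AG^4 .$$

1. **(First stage)** Take $n_1$ replications of each system and compute the sample variances $S_i^2$. Set
$$\widehat\Sigma=\sum_iS_i^2,\qquad V_i=S_i^2+\frac{\widehat\Sigma}{k},\qquad W_j=\frac{\widehat\Sigma}{2^jF_j},\qquad x_j=D\ell F_{j-1}.$$
Call $V_i$ the *weight* of system $i$. Let $I_0=\{1,\dots,k\}$.

2. **(Rounds)** For $j=1,\dots,r$:

   (a) For each $i\in I_{j-1}$, simulate $q_j$ batches of size $\lceil x_jV_i/(q_j\delta^2)\rceil$.

   (b) Count the first stage as one batch, so that system $i$ has $m_j+1$ batch means $Y_{ip}$ with sizes $b_{ip}$. Let $\bar X_{ij}$ be the mean of all its replications so far, and let
   $$Q_{ij}=\sum_pb_{ip}(Y_{ip}-\bar X_{ij})^2 .$$
   Discard system $i$ if $Q_{ij}>Am_jV_i$.

   (c) *Nominate* every remaining system with $V_i\ge W_j$, and stop simulating it.

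   (d) Sort the other remaining systems by decreasing $\bar X_{ij}$. If their total weight is below $W_j$, let $I_j$ contain them all. Otherwise, let $I_j$ be the shortest initial segment with weight at least $W_j$, and nominate one member of $I_j$, drawn with probability proportional to weight. That member stays in $I_j$.

3. **(Selection)** A nomination of system $i$ in round $j$ has score $\bar X_{ij}$. Select the system whose nomination has the highest score, or any system if there was no nomination.

The rapid reduction of the field follows the aggressive elimination of Agarwal et al. (2017). Hassidim et al. (2020) also keep randomly chosen systems in reserve in case many are nearly best. What lets the present procedure match Theorem 1 is the combination of the variance floor $\widehat\Sigma/k$, the test in Step 2(b), and quotas measured in weight.

### 3.4 Guaranteeing Good Selection

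**Theorem 2.** *Let $\mathbf q$ be finite, let $\ell\ge\ell^*$, and put $\bar q=\max_jq_j/F_{j-1}(\ell)$. Under Assumption 1, the procedure of §3.3 is a valid synchronous $\mathbf q$-procedure. It uses at most $4\bar qk$ batch means after the first stage, and in every configuration*
$$E[N]\le(n_1+4\bar q)k+4D\ell H .$$

Taking $\ell=\ell^*$ shows that the coefficient of $H$ in Theorem 1 is optimal up to a factor depending only on $\alpha$.

*Sketch of Proof.* Call a system overrated if it passes Step 2(b) while its sample mean exceeds its true mean by more than $\delta/2$. The expected weight of overrated systems in round $j$ is a small fraction of $W_j$, so with high probability no nominee is overrated. With high probability the best system passes every test and is never underestimated by more than $\delta/2$. It is then either nominated or displaced by a segment that supplies a nominee with at least as high a score. The full proof is in §A.2.

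## 4 Choice of Schedule

### 4.1 One Mean per Visit

Define
$$\kappa_0=0,\qquad\kappa_j=\frac{n_1+1+j}{2}\,(1+\kappa_{j-1}).$$
We show in §A.3 that $\Pi_r\le\kappa_r\le2\Pi_r$, where
$$\Pi_r=\frac{(n_1+r+1)!}{2^r(n_1+1)!}.$$

**Corollary 1.** *Under Assumption 1, consider valid single-mean procedures with at most $r$ visits per system.*

*(i) The optimal overhead is of order $n_1k^{1/\kappa_r}$, uniformly in $k$, $n_1$ and $r$, with constants depending only on $\alpha$.*

*(ii) If $r$ and $\alpha$ are fixed and $n_1$ is optimized, the optimal overhead is of order $(\log k)^{1/r}$. This order is attained with $n_1$ of order $(\log k)^{1/r}$.*

*(iii) There is a constant $B_0(\alpha)$ such that, for each fixed $B\ge B_0(\alpha)$, the least $r$ permitting overhead at most $B$ for some $n_1$ is*
$$(1+o(1))\frac{\log\log k}{\log\log\log k}\qquad(k\to\infty).$$

*All upper bounds are attained by synchronous procedures.*

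Jacobovic and Zuk (2017) suggest a first stage of order $\log k$ for the two-stage procedures they study. Part (ii) shows that this size gives the optimal order among all single-mean procedures with $r=1$, and gives the corresponding size for each larger $r$.

### 4.2 Several Means per Visit

**Corollary 2.** *Under Assumption 1, there is a valid synchronous procedure with $n_1=2$ and $\log^*k$ rounds that uses at most $20k$ batch means and satisfies $E[N]\le22k+8DH$. Conversely, for every schedule and first-stage size, a valid procedure with overhead at most a fixed $B$ must have $r\ge\log^*k-O(1)$.*

The converse is the normal analogue of the bound of Agarwal et al. (2017). Together, Corollaries 1(iii) and 2 show that merging a round's batch means changes the order of the number of rounds needed for linear cost.

### 4.3 Sampling in Proportion to Variance

Call a procedure *$L$-proportional* if there is a finite $C$, independent of the configuration, such that
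$$E[N_i]\le C+L\sigma_i^2/\delta^2\qquad\text{for every }i .$$
GSP has this property, with $L$ equal to the square of Rinott's constant for $k$ systems.

**Theorem 3.** *Fix $\alpha$, $n_1$ and a finite schedule $\mathbf q$. Under Assumptions 1 and 2, the infimum of the values $L$ for which a valid $L$-proportional $\mathbf q$-procedure exists is of order $k^{2/(\nu+m_r)}$ as $k\to\infty$.*

### 4.4 Comparison with GSP

Table 1 compares exponents for single-mean procedures. The first and last rows refer to overhead, and the middle row to the factor $L$ of §4.3.

**Table 1.** Exponent of $k$, with numerical values for $n_1=10$.

| Procedure | General | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|---|
| GSP, with $\bar r=r-1$ | $2/(n_1-1)$ | – | $2/9$ | $2/9$ |
| Best proportional | $2/(n_1-1+r)$ | $1/5$ | $2/11$ | $1/6$ |
| Best single-mean | $1/\kappa_r$ | $1/6$ | $2/91$ | $2/651$ |

Thus GSP's exponent can be reduced greatly without changing what workers report. For fixed $n_1$ and $r$, it cannot be reduced to zero.

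The comparison has two limits. First, the configurations that force polynomial growth have variance ratios that increase with $k$, so a known bound on those ratios would define a different problem. Second, at the settings $n_1=50$ and $k\approx10^6$ used by Ni et al., the factor $k^{2/\nu}$ is below 2. Our results are consistent with the good performance they observe.

## References

Agarwal, A., S. Agarwal, S. Assadi, S. Khanna. 2017. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *Conference on Learning Theory*.

Dudewicz, E. J., S. R. Dalal. 1975. Allocation of observations in ranking and selection with unequal variances. *Sankhyā B* 37.

Even-Dar, E., S. Mannor, Y. Mansour. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research* 7.

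Hassidim, A., R. Kupfer, Y. Singer. 2020. An optimal elimination algorithm for learning a best arm. *NeurIPS*.

Huang, S., Y. Zhong, G. Jiang. 2026. Reusing samples for the knockout-tournament-type ranking and selection procedures. arXiv:2612.38991.

Jacobovic, R., O. Zuk. 2017. On the asymptotic efficiency of selection procedures for independent Gaussian populations. *Electronic Journal of Statistics*. arXiv:1707.00314.

Jin, T., J. Shi, X. Xiao, E. Chen. 2019. Efficient pure exploration in adaptive round model. *NeurIPS*.

Jourdan, M., R. Degenne, E. Kaufmann. 2023. Dealing with unknown variances in best-arm identification. *Algorithmic Learning Theory*. arXiv:2210.00974.

Mannor, S., J. N. Tsitsiklis. 2004. The sample complexity of exploration in the multi-armed bandit problem. *Journal of Machine Learning Research* 5.

Nelson, B. L., J. Swann, D. Goldsman, W. Song. 2001. Simple procedures for selecting the best simulated system when the number of alternatives is large. *Operations Research* 49.

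Ni, E. C., D. F. Ciocan, S. G. Henderson, S. R. Hunter. 2015. Efficient ranking and selection in parallel computing environments. arXiv:1506.04986.

Rinott, Y. 1978. On two-stage selection procedures and related probability-inequalities. *Communications in Statistics, Theory and Methods* 7.

Stein, C. 1945. A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics* 16.

Zhong, Y., L. J. Hong. 2022. Knockout-tournament procedures for large-scale ranking and selection in parallel computing environments. *Operations Research* 70.

Zhou, R., C. Tian. 2022. Approximate top-$m$ arm identification with heterogeneous reward variances. *AISTATS*. arXiv:2204.05245.

# Appendices

## A.1 Proof of Theorem 1

The proof uses four lemmas. The first collects properties of recursion (2).

**Lemma 1.** *Let $a\in[2,\infty]$, $x>0$ and $z\ge1$.*

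*(i) $1+x\le\psi_a(x)\le e^x$, and $\psi_a(x)$ is nondecreasing in $a$.*

*(ii) $\psi_a(zx)\ge z^{\min(a,x)/2}\psi_a(x)$.*

*(iii) If $x\le a$, then $e^{8x}\le\psi_a(e^8x)$.*

*Consequently, for $\ell\ge2$ we have $F_j(\ell)\ge2F_{j-1}(\ell)$ and $F_r(z\ell)\ge zF_r(\ell)$.*

*Proof.* The case $a=\infty$ is immediate, and (i) is standard. The derivative of $\log\psi_a(x)$ with respect to $\log x$ is $ax/(a+x)$. This increases in $x$ and is at least $\min(a,x)/2$, which gives (ii). For (iii), concavity gives $\log(1+e^8x/a)\ge(x/a)\log(1+e^8)$.

The first consequence follows from (i). For the second, use $F_{r-1}(z\ell)\ge F_{r-1}(\ell)$ and apply (ii) with $x=\ell F_{r-1}(\ell)\ge2$. ∎

Rescale so that $\delta=1$, and fix $v\ge4n_1$. The *record* of a system consists of its observed means $y_1,\dots,y_d$ and their batch sizes $b_1,\dots,b_d$. Here each first-stage replication counts as a batch of size one. After $j\ge1$ visits, $d\le n_1+m_j=2a_j-1$. Put
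$$t=\frac1v\sum_pb_p,\qquad\bar y=\frac{\sum_pb_py_p}{\sum_pb_p},\qquad Q=\sum_pb_p(y_p-\bar y)^2 .$$
Up to a factor that does not involve the parameters, the likelihood of mean $\mu$ and variance $\lambda v$ is
$$f_{\mu,\lambda}=\lambda^{-d/2}\exp\Big\{-\frac{Q/v+t(\bar y-\mu)^2}{2\lambda}\Big\}.$$
For a finitely supported distribution $w$ on $[1,\infty)$, define
$$f_w=\sum_\lambda w(\lambda)f_{0,\lambda},\qquad g=\int_1^2f_{\mu,1}\,d\mu,\qquad g'=\int_1^2f_{2\mu,1}\,d\mu .$$

**Lemma 2.** *For every record and every $\lambda\ge4$,*
$$g\le2e^{4t}f_{0,1}+g'/8, \tag{4}$$
$$g\le\lambda^{d/2}e^{4t/\lambda}\min\big\{1,\sqrt{4\pi/t}\big\}\,f_{0,\lambda}. \tag{5}$$

*Proof.* Let $\mu\in[1,2]$. Direct calculation gives $f_{\mu,1}=(e^{t\mu^2}f_{0,1}f_{2\mu,1})^{1/2}$. Apply $\sqrt{xy}\le2x+y/8$ and integrate over $\mu$ to obtain (4).

Since $\bar y^2\le2(\bar y-\mu)^2+8$ and $\lambda\ge4$,
$$\frac{f_{\mu,1}}{f_{0,\lambda}}\le\lambda^{d/2}\exp\Big\{-\frac{t(\bar y-\mu)^2}{2}+\frac{t\bar y^2}{2\lambda}\Big\}\le\lambda^{d/2}e^{4t/\lambda}e^{-t(\bar y-\mu)^2/4}.$$
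The integral of the last factor over $[1,2]$ is at most $\min\{1,\sqrt{4\pi/t}\}$. This proves (5). ∎

Given $\ell\ge e^8$, set $s_j=e^{-8}\ell F_{j-1}$. Then $s_1\ge1$, $s_{j+1}\ge2s_j$ and $\psi_{a_j}(e^8s_j)=F_j$. Call the $j$th visit to a system *large* if it requests more than $s_jv$ replications in total.

**Lemma 3.** *For each $\ell\ge e^8$ there is a distribution $w$ with mean at most 3 such that, for $0\le j\le r$, every record with $j$ visits, none of them large, satisfies*
$$g\le8F_jf_w+g'/8 .$$

*Proof.* For each $j\in\{1,\dots,r\}$ with $s_j>a_j$, let $\Lambda_j=4s_j/a_j$. Add mass $2^{-j}/\Lambda_j$ to each of the powers of two $4,8,16,\dots$ that is at most $\Lambda_j$. There are at most $\Lambda_j/4$ such points, and their sum is at most $2\Lambda_j$. Over all $j$, we have assigned mass at most $1/4$ and contributed at most 2 to the mean. Put the remaining mass at 1. Then $w(1)\ge3/4$ and the mean is at most 3.

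If $j=0$, then $t=n_1/v\le1/4$. Inequality (4) gives the claim because $8e/3\le8$.

If $j\ge1$, the doubling of the $s_j$ gives
$$t\le\tfrac14+s_1+\dots+s_j\le\tfrac14+2s_j-s_1\le2s_j .$$
When $s_j\le a_j$, Lemma 1(iii) gives $e^{4t}\le e^{8s_j}\le F_j$, and (4) again gives the claim.

It remains to treat $s_j>a_j$. Let $\lambda$ be the least of $4,8,16,\dots$ with $\lambda\ge t/a_j$. Then $\lambda\le\max\{4,2t/a_j\}\le\Lambda_j$, so $f_{0,\lambda}\le2^j\Lambda_jf_w$. Either $\lambda=4$ or $t>a_j\lambda/2\ge\lambda$. In both cases the minimum in (5) is at most $4/\sqrt\lambda$. Hence
$$g\le4e^{4a_j}\lambda^{a_j-1}f_{0,\lambda}\le2^{j+2}(e^4\Lambda_j)^{a_j}f_w\le\Big(\frac{16e^4s_j}{a_j}\Big)^{a_j}f_w\le F_jf_w .$$
The third inequality uses $2a_j\ge j+3$, and the last uses $16\le e^4$. ∎

Given $w$, define the following laws for the configuration and the resulting run.

- Under $P_0$, all means are zero and $\sigma_i^2=\lambda_iv$, with the $\lambda_i$ drawn independently from $w$.
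- Under $P_i$, system $i$ instead has variance $v$ and an independent mean uniform on $(1,2)$.
- Under $P_i'$, system $i$ instead has variance $v$ and an independent mean uniform on $(2,4)$.

Condition on the procedure's internal randomization. Each choice of system and batch sizes is then a function of earlier observations. For fixed parameters, the density of the history up to a stopping time is therefore the product of the likelihoods of the $k$ records. The priors are independent across systems, so this factorization survives integration.

The densities under $P_0$, $P_i$ and $P_i'$ thus differ only in the factor for system $i$, which is $f_w$, $g$ or $g'$, respectively. A linear inequality among these factors that holds throughout an event of the stopped history gives the same inequality among the three probabilities of that event. Changing measure on an event that limits one system's sample size is a standard device; see Mannor and Tsitsiklis (2004).

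**Lemma 4.** *Let $c_0=2^{-12}e^{-8}$. There is a distribution $w$ with mean at most 3 such that every $\mathbf q$-procedure with $k^{-1}\sum_iP_i[K=i]\ge5/8$ satisfies $E_0[N]\ge c_0\ell^*kv$.*

*Proof.* First suppose $\ell^*\ge64e^8$. Set $\ell=\ell^*/64$ and take $w$ from Lemma 3. By continuity $F_r(\ell^*)=k$, so Lemma 1 gives $F_r(\ell)\le k/64$.

Fix $i$. Stop the history when the first large visit to system $i$ is requested, before its results are seen, or when the procedure ends if there is no such visit. For $0\le j<r$, let $B_{ij}$ be the event that the first large visit to $i$ is its $(j+1)$th visit. Let $C_i$ be the event that $i$ receives no large visit and $K=i$.

These events are disjoint and cover $\{K=i\}$. Apply Lemma 3 on each of them, using $F_j\le F_r$ on $C_i$. Their $P_i'$-probabilities sum to at most one, so
$$P_i[K=i]\le8\sum_{j=0}^{r-1}F_jP_0[B_{ij}]+8F_rP_0[K=i]+\frac18 .$$
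On $B_{ij}$ we have $N_i\ge s_{j+1}v=e^{-8}\ell F_jv$. The sum over $j$ is therefore at most $e^8E_0[N_i]/(\ell v)$. Averaging over $i$ gives
$$\frac58\le\frac{8e^8E_0[N]}{\ell kv}+\frac{8F_r}{k}+\frac18\le\frac{8e^8E_0[N]}{\ell kv}+\frac14 .$$
Hence $E_0[N]\ge3c_0\ell^*kv$.

Now suppose $\ell^*<64e^8$, and let $w$ be the point mass at 1. Conditional on the value $\mu\in(1,2)$ of system $i$'s mean under $P_i$, the Kullback–Leibler divergence $\mathrm{KL}(P_0\|P_i)$ of the histories is $\mu^2E_0[N_i]/(2v)$. Pinsker's inequality gives
$$P_i[K=i]\le P_0[K=i]+\sqrt{E_0[N_i]/v}.$$
Averaging and using concavity gives $5/8\le1/2+\sqrt{E_0[N]/(kv)}$. Thus $E_0[N]\ge kv/64\ge c_0\ell^*kv$. ∎

*Proof of Theorem 1.* Take $w$ from Lemma 4. Under $P_i$, only system $i$ is a good selection, so a valid procedure has $P_i[K=i]\ge3/4$. Since $E_0[H]\le3kv$, Lemma 4 gives $E_0[N]\ge(c_0/3)\ell^*E_0[H]$. Some configuration in the support of $P_0$ therefore satisfies $E[N]\ge(c_0/3)\ell^*H$.

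For the second kind of configuration, let $\bar P=k^{-1}\sum_iP_i$. Under $\bar P$ the variable $H$ is bounded, so we may assume $\bar E[N]<\infty$. Modify the procedure to stop and select arbitrarily whenever its next visit would take the total above $8\bar E[N]$ replications. By Markov's inequality, the modified procedure selects correctly with $\bar P$-probability at least $5/8$. It never uses more than $8\bar E[N]$ replications, so Lemma 4 gives
$$8\bar E[N]\ge c_0\ell^*kv\ge(c_0/3)\ell^*\bar E[H].$$
The theorem follows with $c=c_0/24$. ∎

## A.2 Proof of Theorem 2

Every batch size is a function of the first-stage variances. We may therefore imagine that all $r$ rounds are generated for every system, so that $\bar X_{ij}$ and $Q_{ij}$ are always defined.

The first-stage means are independent of $(S_1^2,\dots,S_k^2)$. Conditional on these variances, the usual analysis-of-variance decomposition shows that $\bar X_{ij}$ and $Q_{ij}$ are independent, with
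$$\bar X_{ij}\sim N(\mu_i,\sigma_i^2/n_{ij}),\qquad Q_{ij}\sim\sigma_i^2\chi^2_{m_j},\qquad n_{ij}\ge x_jV_i/\delta^2. \tag{6}$$
Here $n_{ij}$ is the sample size through round $j$.

**Lemma 5.** *If $Y$ is a convex combination of squares of independent standard normals, then $P[Y<\theta]\le\alpha/5$.*

*Proof.* With coefficients $\gamma_p$ and $s>0$,
$$E[e^{-sY}]=\prod_p(1+2s\gamma_p)^{-1/2}\le(1+2s)^{-1/2}.$$
Markov's inequality with $s=1/(2\theta)$ gives $P[Y<\theta]\le\sqrt{e\theta}\le\alpha/5$. ∎

Call system $i$ *overrated in round $j$* if the event
$$O_{ij}=\{Q_{ij}\le Am_jV_i,\ \bar X_{ij}>\mu_i+\delta/2\}$$
occurs.

**Lemma 6.** *For all $i$ and $j$, $E[V_i\mathbf 1_{O_{ij}}]\le\sigma_i^2/(G^jF_j)$.*

*Proof.* Write $x=x_j$, $m=m_j$, $a=a_j$ and $u=V_i/\sigma_i^2$. Let $\Gamma_m$ be the distribution function of $\chi^2_m$. By (6) and the normal tail bound,
$$E[V_i\mathbf 1_{O_{ij}}]\le\sigma_i^2\,E\big[u\,\Gamma_m(Amu)\,e^{-xu/8}\big].$$
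Split the exponential into three equal factors. For every $u>0$, we have $ue^{-xu/24}\le9/x$ and
$$\Gamma_m(Amu)e^{-xu/24}\le E\big[e^{-x\chi^2_m/(24Am)}\big]=\Big(1+\frac{x}{12Am}\Big)^{-m/2}. \tag{7}$$
For the third factor, $u\ge S_i^2/\sigma_i^2\sim\chi^2_\nu/\nu$ gives
$$E[e^{-xu/24}]\le\Big(1+\frac{x}{12\nu}\Big)^{-\nu/2}. \tag{8}$$

Let $y=1+x/(24Aa)$. Since $A\ge1$ and $m,\nu\le2a$, the bases in (7) and (8) are at least $y$. Since $x\ge12$, we also have $y\le1+x/48\le x/9$. Multiplying the three bounds gives
$$E[V_i\mathbf 1_{O_{ij}}]\le\sigma_i^2y^{-1-m/2-\nu/2}=\frac{\sigma_i^2}{\psi_{a_j}(G^4\ell F_{j-1})}.$$
Both $a_j$ and $\ell F_{j-1}$ are at least $j/2$. By Lemma 1(ii), the denominator is at least $G^jF_j$. ∎

*Proof of Theorem 2.* **Cost.** The weight of $I_0$ is $2W_0$. Every system considered in Step 2(d) has weight below $W_j$, so the weight of $I_j$ is at most $2W_j$. Since $V_i\ge\widehat\Sigma/k$,
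$$|I_{j-1}|\le2^{2-j}k/F_{j-1}.$$
The number of batch means is therefore $\sum_jq_j|I_{j-1}|\le4\bar qk$. The number of replications in round $j$ is at most
$$q_j|I_{j-1}|+2x_jW_{j-1}/\delta^2=q_j|I_{j-1}|+2^{2-j}D\ell\,\widehat\Sigma/\delta^2 .$$
Sum over $j$, add the first stage, and use $E[\widehat\Sigma]=\delta^2H$.

**Validity.** Label a best system as $k$, and let $\Sigma=\sum_i\sigma_i^2$. We show that each of the following events has probability at most $\alpha/5$:

- $\mathcal E_1$: $\widehat\Sigma<\theta\Sigma$.
- $\mathcal E_2$: $S_k^2<\theta\sigma_k^2$.
- $\mathcal E_3$: $Q_{kj}>A\theta m_j\sigma_k^2$ for some $j$.
- $\mathcal E_4$: $\mathcal E_2$ does not occur, and $\bar X_{kj}<\mu_k-\delta/2$ for some $j$.
- $\mathcal E_5$: $\mathcal E_1$ does not occur, and some system is nominated in a round in which it is overrated.

Lemma 5 covers $\mathcal E_1$ and $\mathcal E_2$. The Chernoff bound $P[\chi^2_m>zm]\le(\sqrt2e^{-z/4})^m$ and the inequality $m_j\ge j$ give
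$$P[\mathcal E_3]\le\sum_{j\ge1}(\sqrt2\alpha/10)^j\le\alpha/5 .$$
Since $x_j\ge2^jD\ge2Aj$, (6) gives
$$P[\mathcal E_4]\le\sum_je^{-x_j\theta/8}\le\sum_{j\ge1}(\alpha/10)^j\le\alpha/5 .$$

For $\mathcal E_5$, condition on all simulation output. This fixes the sets $I_j$. In round $j$, any given system $i$ is nominated with conditional probability at most $V_i/W_j$. In Step 2(c) this ratio is at least one, and in Step 2(d) the draw is from a set of weight at least $W_j$. Outside $\mathcal E_1$ we have $W_j\ge\theta\Sigma/(2^jF_j)$. Lemma 6 now gives
$$P[\mathcal E_5]\le\sum_j\frac{2^jF_j}{\theta\Sigma}\sum_iE[V_i\mathbf 1_{O_{ij}}]\le\frac1\theta\sum_{j\ge1}\Big(\frac2G\Big)^j\le\frac{4}{\theta G}=\frac\alpha5 .$$

Suppose none of the five events occurs. Then $Q_{kj}\le Am_jS_k^2\le Am_jV_k$ for every $j$, so Step 2(b) never discards system $k$. Because $F_r\ge k$, every weight is at least $W_r$, and $I_r$ is empty.

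Let $j$ be the first round with $k\notin I_j$. Either system $k$ is nominated in Step 2(c), or it lies below a segment from which a nominee is drawn in Step 2(d). In both cases some nomination has score at least $\bar X_{kj}\ge\mu_k-\delta/2$. The winning score is at least this large. It is also at most $\mu_K+\delta/2$, because the winner passed Step 2(b) and was not overrated when nominated. Thus $\mu_K\ge\mu_k-\delta$, which proves (1). ∎

## A.3 Proofs of Corollaries 1 and 2

Letting $v\to\infty$ in Theorem 1 shows that a valid procedure has overhead at least $c\ell^*$. Letting $H\to0$ shows that its overhead is at least $n_1$.

*Proof of Corollary 1.* Here $\bar q=1$. By the two bounds just noted and Theorem 2, the optimal overhead is of order $n_1+\ell^*$, with constants depending only on $\alpha$.

We have $a_j=(n_1+1+j)/2$, so $\max\{2,n_1/2\}\le a_j\le n_1j$ and $\Pi_j=a_1\cdots a_j\ge2^j$. Unwinding the definition of $\kappa_r$, with $\Pi_0=1$, gives
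$$\kappa_r=\sum_{j=1}^r\frac{\Pi_r}{\Pi_{j-1}}\in[\Pi_r,2\Pi_r].$$
In particular,
$$\max\{(n_1/2)^r,\ r!/2^r\}\le\kappa_r\le2\,r!\,n_1^r. \tag{9}$$

(i) From (2),
$$\Big(\frac{\ell F_{j-1}}{n_1j}\Big)^{a_j}\le F_j\le\Big(\Big(1+\frac{2\ell}{n_1}\Big)F_{j-1}\Big)^{a_j}.$$
Take logarithms and iterate. Since
$$\sum_{j=1}^r\frac{\Pi_r}{\Pi_{j-1}}\log j\le\Pi_r\sum_{j\ge1}2^{1-j}(j-1)\le2\kappa_r,$$
we obtain
$$\Big(\frac{\ell}{e^2n_1}\Big)^{\kappa_r}\le F_r(\ell)\le\Big(1+\frac{2\ell}{n_1}\Big)^{\kappa_r}.$$
By (3),
$$\frac{n_1}{2}\big(k^{1/\kappa_r}-1\big)\le\ell^*\le e^2n_1k^{1/\kappa_r}.$$
Thus $n_1+\ell^*$ is within universal factors of $n_1k^{1/\kappa_r}$.

(ii) Take $n_1=\max\{2,\lceil2(\log k)^{1/r}\rceil\}$. Then $\kappa_r\ge\log k$ by (9), which gives the upper bound. For any $n_1$, the inequality $e^y\ge y^{1/r}$ and (9) give
$$n_1k^{1/\kappa_r}\ge n_1\Big(\frac{\log k}{\kappa_r}\Big)^{1/r}\ge\Big(\frac{\log k}{2\,r!}\Big)^{1/r}.$$

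(iii) Overhead at most $B$ forces $n_1\le B$ and, by (i), $\log k=O(\kappa_r)$. By (9), $\log\log k\le r\log r+O(r)$, which gives the lower bound on $r$. Conversely, take $n_1=2$ and the least $r$ with $r!/2^r\ge\log k$. Then $k^{1/\kappa_r}\le e$, so the overhead is at most a constant $B_0(\alpha)$. Stirling's formula gives $r=(1+o(1))\log\log k/\log\log\log k$. ∎

*Proof of Corollary 2.* Take $n_1=2$ and $\ell=2$, and define $q_j=\lceil4F_{j-1}\rceil$ recursively. Then $a_j\ge2F_{j-1}$, so Lemma 1(i) gives
$$F_j\ge\psi_{2F_{j-1}}(2F_{j-1})=4^{F_{j-1}}\ge e^{F_{j-1}}.$$
Hence $F_r\ge k$ for $r=\log^*k$. Since $\bar q\le5$, Theorem 2 gives the first claim.

For any schedule, let $z_j=2\ell^*F_j(\ell^*)$. Lemma 1(i) gives
$$z_j\le2\ell^*e^{z_{j-1}/2}\le e^{z_{j-1}},$$
because $2\ell^*\le e^{\ell^*}\le e^{z_{j-1}/2}$. As $z_r\ge k$, we have $\log^*k\le r+\log^*(2\ell^*)$. Overhead at most $B$ implies $\ell^*\le B/c$, which completes the proof. ∎

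## A.4 Proof of Theorem 3

Write $m=m_r$ and $n=\nu+m\ge2$.

**Lower bound.** Use the notation of §A.1, with $v$ at least the constant $C$ in the definition of $L$-proportionality. Let $\Lambda=8(L+1)$. Take $w(\lambda)$ proportional to $\lambda$ on the powers of two in $[4,\Lambda]$, so that $w(\lambda)\ge\lambda/(2\Lambda)$ at these points.

Under $P_i$, the final record of system $i$ has $E_i[t]\le L+1$. Validity and Markov's inequality give
$$P_i[K=i,\ t\le\Lambda/2]\ge1/2 .$$
On this event, let $\lambda$ be the least of $4,8,16,\dots$ with $\lambda\ge t$. Then $\lambda\le\Lambda$. Either $\lambda=4$ or $t>\lambda/2$, so the minimum in (5) is at most $6/\sqrt\lambda$. Since $d\le n+1$ and $n\ge2$,
$$g\le6e^4\lambda^{n/2}f_{0,\lambda}\le12e^4\Lambda^{n/2}f_w .$$
Thus $1/2\le12e^4\Lambda^{n/2}P_0[K=i]$. Summing over $i$ gives
$$L+1\ge\frac18\Big(\frac{k}{24e^4}\Big)^{2/n}.$$

**Upper bound.** Let $x\ge2A$. Give every system all $m$ batches, each of size $\lceil xS_i^2/\delta^2\rceil$. Among the systems with $Q_{ir}\le AmS_i^2$, select the one with the largest $\bar X_{ir}$. Select arbitrarily if there is none. This procedure is $mx$-proportional.

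The bounds for $\mathcal E_2$, $\mathcal E_3$ and $\mathcal E_4$ in §A.2, applied only to the final statistics, show that the best system passes the test and has $\bar X_{kr}\ge\mu_k-\delta/2$ with probability at least $1-3\alpha/5$. By (7) and (8), with $V_i=S_i^2$, the probability that any system is overrated at the end is at most
$$k\Big(1+\frac{x}{12Am}\Big)^{-m/2}\Big(1+\frac{x}{12\nu}\Big)^{-\nu/2}.$$
This is at most $\alpha/5$ when $x$ is a sufficiently large constant multiple of $k^{2/n}$. Outside these failure events, the selection is good. ∎

## A.5 Proof of Proposition 1

We use only the definition of GSP (Ni et al. 2015, §3). Its parameters are $n_1$, the number $\bar r$ of iterations, the average batch size $\beta$, and positive error rates with $\alpha_1+\alpha_2=\alpha$.

The sample sizes $n_i(s)$, for $0\le s\le\bar r$, are fixed by the first-stage variances and independent run-time estimates. They increase in $s$, and their average over $i$ is at most $\bar n=n_1+\bar r(\beta+1)$. Put
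$$\tau_{ii'}(s)=\big[S_i^2/n_i(s)+S_{i'}^2/n_{i'}(s)\big]^{-1}.$$
System $i'$ can eliminate system $i$ at step $s$ only if its sample mean is larger by more than
$$\frac{\eta\sqrt{\nu\,\tau_{ii'}(\bar r)}}{\tau_{ii'}(s)}\ \ge\ \frac{\eta\sqrt\nu\,S_i}{\sqrt{n_i(\bar r)}}. \tag{10}$$
If $k'\ge2$ systems survive, each is sampled to a total of $\max\{n_i(\bar r),\lceil h_{k'}^2S_i^2/\delta^2\rceil\}$.

Let $Y_0,Y_1,\dots$ be independent $\chi^2_\nu$ variables, and let $\Phi$ be the standard normal distribution function. The screening constant $\eta$ and Rinott's constant $h_k$ solve
$$2E\,\Phi\big(-\eta\sqrt{\min(Y_0,Y_1)}\big)=1-(1-\alpha_1)^{1/(k-1)},$$
$$E\prod_{i=1}^{k-1}\Phi\Big(\frac{h_k}{\sqrt{\nu/Y_0+\nu/Y_i}}\Big)=1-\alpha_2 .$$

Let $T$ have Student's distribution with $\nu$ degrees of freedom, so that $P[T>x]$ is of order $x^{-\nu}$. The first equation gives $P[T>\eta\sqrt\nu]=O(1/k)$. Hence $\eta$ is at least of order $k^{1/\nu}$.

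Dropping $\nu/Y_0$ in the second equation gives $1-\alpha_2\le P[T\le h_k]^{k-1}$. In the other direction, an independent standard normal multiplied by $\sqrt{\nu/Y_0+\nu/Y_i}$ is distributed as the sum of two independent copies of $T$. A union bound therefore gives $\alpha_2\le2kP[T>h_k/2]$. Thus $h_k$ is of order $k^{1/\nu}$, and
$$E[N]\le k(\bar n+1)+O(k^{2/\nu})H .$$

For the lower bound, let all means be zero and all variances be $\delta^2$, so that $H=k$. At least $3k/4$ systems have $n_i(\bar r)\le4\bar n$. For a small constant $\gamma>0$, with probability tending to one, at least $3k/4$ systems have $S_i\ge\gamma\delta$. In that case at least $k/2$ systems have both properties, and for them the threshold (10) is at least of order $\delta k^{1/\nu}$.

Conditional on the sample sizes, each of the $k(\bar r+1)$ possible screening means is centered normal with variance at most $\delta^2$. With probability tending to one, all of them lie within $2\delta\sqrt{\log k}$ of zero. For large $k$, the $k/2$ systems just identified then survive. Each receives at least $\gamma^2h_{k'}^2$ replications, with $k'\ge k/2$. Hence $E[N]$ is at least of order $k^{1+2/\nu}$. ∎
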